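# Sharp Concentration Bounds for Lazy Sums and Count-Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minton and Price's analysis of Count-Sketch rests on a small-ball inequality. If $X$ has variance 1 and is a sum of independent symmetric terms, each zero with probability at least $1/2$, then $\Pr[|X|<\epsilon]=\Omega(\epsilon)$ for all $\epsilon\le 1$. The constant $1/2$ is what makes the Fourier transform of $X$ nonnegative. We ask what happens below $1/2$. If each term is zero with probability at least $p\le 1/2$, we prove that

$$\Pr[|X|<\epsilon]\ \ge\ (\epsilon/18)^{\log_2(1/p)},$$

and this exponent is optimal for every $p$.

When the terms are never zero the probability can vanish, but only a few terms are responsible. From any Rademacher sum one can delete $(1+\gamma)\log_2(1/\epsilon)+O(1)$ terms so that the probability becomes at least $\epsilon^{O(1/\gamma)}$. With fewer than $\lfloor\log_2(1/\epsilon)\rfloor$ deletions it may remain zero. Deleting $O(\log^2(1/\epsilon))$ terms restores the linear bound.

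We also show that, for weighted sums of i.i.d. integer-valued variables, a nonnegative Fourier transform is necessary for the linear bound. This determines which finitely supported integer multipliers give Count-Sketch the Minton–Price guarantee under universal hashing.

## 1 Introduction

Count-Sketch [CCF02] hashes a vector $x\in\mathbb R^n$, with random signs, into $R$ rows of $O(k)$ counters. It estimates each coordinate by a median over the rows. Minton and Price [MP14] proved that, with fully random hash functions, the estimate satisfies

$$\Pr\Big[(\hat x_i-x_i)^2>\frac tR\cdot\frac{\|x_{\overline{[k]}}\|_2^2}{k}\Big]\le 2e^{-\Omega(t)}\qquad\text{for all }t\le R,\tag{1}$$

where $x_{\overline{[k]}}$ is $x$ without its $k$ largest coordinates. Their bound has since been extended to private sketches [PT22] and to pseudorandom hash functions [KPTW23].

The factor $1/R$ comes from one lemma. Call a random variable *$p$-lazy* if it is symmetric and equals $0$ with probability at least $p$. If $X$ is a sum of independent $\frac12$-lazy variables and has variance $\sigma^2$, then [MP14, Corollary 3.2] gives

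$$\Pr[|X|<\epsilon\sigma]\gtrsim\epsilon\qquad\text{for all }0<\epsilon\le1.\tag{2}$$

Bounds of this kind are called *reverse Littlewood–Offord* inequalities. Those known for Rademacher sums [B83, HJNS24, HPS25] concern radii comparable to the largest term. In contrast, (2) holds at every radius. Minton and Price point out that some laziness is needed, since an odd number of random signs never sums to zero. Their proof uses the nonnegativity of the Fourier transform and gives nothing for $p<1/2$.

How much laziness does the lemma need, and what remains true without it?

**Our result.** We show that $1/2$ is a true threshold, and we find the exact exponent below it.

**Theorem 4.1.** *Let $0<p\le1/2$ and $\alpha=\log_2(1/p)$. Let $X$ be a sum of independent $p$-lazy variables.*

*(a) If the variables take values in an abelian group of order $N$, then $\Pr[X=0]\ge N^{-\alpha}$.*

*(b) If they are real and $X$ has variance $\sigma^2\in(0,\infty)$, then $\Pr[|X|<\epsilon\sigma]\ge(\epsilon/18)^\alpha$ for all $0<\epsilon\le1$.*

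Part (a) holds with equality when the steps are the powers of two modulo $2^m$. Part (b) is optimal up to the constant 18.

We know of no earlier statement of this kind for $p<1/2$, although existing tools give partial results. For weighted sums of $\{0,\pm1\}$ variables, the Berry–Esseen theorem gives $p^{O(1/\epsilon^2)}$. Reverse hypercontractivity [MORSS06] can be used to obtain the larger exponent $(1-p)/p$. The special values $p=2^{-j}$ and $p=1/3$ can be deduced from, respectively, iterated partial coloring [B81] and a sumset inequality on the cube [W77, HS85].

Next we consider Rademacher sums $\sum\pm a_i$ with $\|a\|_2=1$, which have no laziness at all. In the example of Minton and Price, deleting one term repairs the parity. We show that every obstruction can be removed by a few deletions.

- Deleting $(1+\gamma)\log_2(1/\epsilon)+O(1)$ suitable terms makes the small-ball probability at least $\epsilon^{O(1/\gamma)}$, regardless of the number of terms (Theorem 5.1). The leading constant 1 is optimal.
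- Deleting $O(\log^2(1/\epsilon))$ suitable terms makes it at least $\epsilon/8$ (Theorem 6.1). This holds for arbitrary independent symmetric terms.

For comparison, the Berry–Esseen theorem needs $O(1/\epsilon^2)$ deletions. The closest argument we know of is that of Hollom, Portier and Souza [HPS25], who set aside $O(1/\delta^2)$ unit vectors in the plane in order to balance the others to within $\delta$.

Finally, Theorem 7.1 is a converse to the Fourier criterion of [MP14]. If an integer-valued symmetric variable has a Fourier transform that is negative somewhere, then weighted sums of its copies violate (2) by a power of $\epsilon$.

**Implications.** Suppose that Count-Sketch assigns columns by a universal hash family and replaces its random signs by i.i.d. symmetric integers with finite support. Then (1) holds for every such family if and only if these multipliers have a nonnegative Fourier transform. For multipliers in $\{0,\pm1\}$ that vanish with probability $p\le1/2$, the factor $1/R$ becomes $R^{-1/\log_2(1/p)}$, and this is tight (Theorem 8.1).

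The deletion theorems also count perfect partitions. Take any list of integers with Euclidean norm $\sigma\ge2$. After $O(\log\sigma)$ suitable entries are discarded, a $\sigma^{-O(1)}$ fraction of the ways to split the rest in two have equal sums. After $O(\log^2\sigma)$ are discarded, the fraction is at least $1/(8\sigma)$. The order $1/\sigma$ is familiar for random lists [BCP01]. Here nothing is assumed about the list.

**Limitations.** We do not know whether $O(\log(1/\epsilon))$ deletions suffice for the linear bound. The sharp threshold in Theorem 5.1 is for a polynomial bound, and we prove it only for Rademacher sums. Theorem 7.1 needs a discreteness assumption: sums of variables uniform on symmetric intervals satisfy (2) because they are unimodal. Our results on Count-Sketch assume fully independent multipliers.

**Our techniques.** A vector with independent $\{0,\pm1\}$ entries, each zero with probability $1/2$, is the difference of two independent uniform points of $\{0,1\}^n$. So at $p=1/2$ the lemma can be read as the pigeonhole principle: group the points of the cube by their weighted sums and count collisions.

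For $1/4<p\le1/2$ we prove a biased pigeonhole principle. It counts each difference vector according to a fractional power of its number of representations. The inequality behind it is a weighted relative of the reverse Young inequality on the cube due to Beltran, Ivanisvili, Madrid and Patil [BIMP25], and we use the same induction on the dimension. For $1/3\le p<1/2$ their results could replace our Lemma 3.2. Smaller $p$ are reached by assigning signs in several rounds.

Each round costs a factor of about $1/N$. Signing nearly all of $n$ terms takes $\log n$ rounds, so this alone gives $N^{-O(\log n)}$ for the deletion problem. However, that count requires the terms of each round to cancel among themselves, which is true of very few ways of dividing a given solution into rounds. An *upper* bound on concentration shows how few, and so recovers most of the cost of each round. The remaining losses telescope. The comparison of one random sum with a lazier one through their Fourier transforms goes back to [H77, KKS95].

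For the linear bound, we repeatedly find a frequency at which the Fourier transform is noticeably negative and delete a few terms to correct it. A counting argument in the spirit of Chang's lemma [C02] shows that the frequencies found have exponentially many well-separated subset sums. Hence there can be only logarithmically many of them.

## 2 Preliminaries

**Notation.** We write $f\lesssim g$ for $f=O(g)$ and $f\gtrsim g$ for $f=\Omega(g)$. A variable $X$ in an abelian group is symmetric if $X$ and $-X$ have the same law. The Fourier transform of a real symmetric $X$ is $\mathcal F(t)=\mathbb E\cos(2\pi tX)$.

Let $\pi_p$ be the law that gives mass $p$ to $0$ and mass $(1-p)/2$ to each of $\pm1$. Throughout, $\alpha=\log_2(1/p)$. The uniform measure on a cube $\{0,1\}^n$ is $\mu$, and $s_1,s_2,\dots$ are independent uniform signs.

We use two known results. By [MP14, Lemma 3.1], every symmetric variable with finite positive variance and nonnegative Fourier transform satisfies (2). By the Berry–Esseen theorem, the distribution function of $\sum s_ia_i/\|a\|_2$ is within $O(\|a\|_\infty/\|a\|_2)$ of the standard normal one.

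## 3 Concentration Lemmas

We start with a numerical inequality.

**Lemma 3.1.** *For $0<\lambda\le1$ and $u,v\ge0$,*

$$(u^{1/\lambda}+v^{1/\lambda})^\lambda+(2-2^\lambda)\sqrt{uv}\ \ge\ u+v.$$

*Proof.* The case $uv=0$ is clear. By homogeneity and symmetry, take $u=e^s$ and $v=e^{-s}$ with $s\ge0$. Put $Z=e^{s/\lambda}+e^{-s/\lambda}$ and $h(s)=Z^\lambda-e^s-e^{-s}$. We must show that $h(s)\ge h(0)$. With $a=e^{s/\lambda}/Z$ and $b=1-a$,

$$h'(s)=Z^\lambda\big[(a-b)-(a^\lambda-b^\lambda)\big].$$

For $s>0$ we have $0<b<a<1$. The derivative of $g(\nu)=a^\nu-b^\nu$ changes sign only once, from positive to negative. Since $a+b=1$, we have $g(1)=g(2)$, so the change occurs in $(1,2)$. Thus $g(\lambda)\le g(1)$, which gives $h'(s)\ge0$. ∎

Let $x,y$ be independent and uniform in $\{0,1\}^n$. For $A,B\subseteq\{0,1\}^n$ and $d\in\{0,\pm1\}^n$, define

$$\rho_{A,B}(d)=\Pr[x\in A,\ y\in B\mid x-y=d].$$

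**Lemma 3.2.** *Let $1/4<p\le1/2$, let $\lambda=2-\alpha\in(0,1]$, and let $\xi\sim\pi_p^{\otimes n}$. Then*

$$\mathbb E\big[\rho_{A,B}(\xi)^\lambda\big]\ \ge\ \mu(A)\mu(B).$$

*Proof.* We induct on $n$, the case $n=0$ being trivial. Split $A$ and $B$ by the last coordinate into $A_0,A_1,B_0,B_1\subseteq\{0,1\}^{n-1}$, with measures $a_0,a_1,b_0,b_1$. Write $\rho_{ij}=\rho_{A_i,B_j}$.

When the last coordinate of $d$ is $0$, $1$ or $-1$, the function $\rho_{A,B}$ equals $(\rho_{00}+\rho_{11})/2$, $\rho_{10}$ or $\rho_{01}$, respectively. Since $2^\lambda=4p$,

$$4\,\mathbb E\rho_{A,B}^\lambda=\mathbb E(\rho_{00}+\rho_{11})^\lambda+(2-2^{\lambda-1})\big(\mathbb E\rho_{10}^\lambda+\mathbb E\rho_{01}^\lambda\big).$$

Set $u=a_0b_0$ and $v=a_1b_1$. The reverse Minkowski inequality in $L^\lambda$ and the inductive hypothesis show that the right side is at least

$$(u^{1/\lambda}+v^{1/\lambda})^\lambda+(2-2^{\lambda-1})(a_1b_0+a_0b_1).$$

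Because $a_1b_0+a_0b_1\ge2\sqrt{uv}$, this is at least

$$(u^{1/\lambda}+v^{1/\lambda})^\lambda+(2-2^\lambda)\sqrt{uv}+a_1b_0+a_0b_1.$$

By Lemma 3.1, this in turn is at least $(a_0+a_1)(b_0+b_1)=4\mu(A)\mu(B)$. ∎

**Corollary 3.3 (Biased pigeonhole).** *Let $1/4<p\le1/2$. Partition $\{0,1\}^n$ into nonempty classes $A_c$, and let $\kappa=\sum_c\mu(A_c)^2$. Then $\xi\sim\pi_p^{\otimes n}$ is the difference of two points of one class with probability at least $\kappa^\alpha$.*

*Proof.* Let $D=\bigcup_c(A_c-A_c)$, $\mu_c=\mu(A_c)$ and $\rho_c=\rho_{A_c,A_c}$. The sum $\sum_c\rho_c$ is at most 1 and vanishes outside $D$. By Hölder's inequality,

$$\sum_c\mu_c^{1-\lambda}\rho_c(d)^\lambda\le\Big(\sum_c\rho_c(d)\Big)^\lambda\le\mathbf 1[d\in D].$$

Take expectations and apply Lemma 3.2, and then Jensen's inequality:

$$\Pr[\xi\in D]\ge\sum_c\mu_c^{3-\lambda}=\sum_c\mu_c\cdot\mu_c^\alpha\ge\kappa^\alpha.\qquad∎$$

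## 4 Concentration for Lazy Sums

**Theorem 4.1.** *Let $0<p\le1/2$ and $\alpha=\log_2(1/p)$. Let $X$ be a sum of independent $p$-lazy variables.*

*(a) If the variables take values in an abelian group of order $N$, then $\Pr[X=0]\ge N^{-\alpha}$.*

*(b) If they are real and $X$ has variance $\sigma^2\in(0,\infty)$, then $\Pr[|X|<\epsilon\sigma]\ge(\epsilon/18)^\alpha$ for all $0<\epsilon\le1$.*

*Proof.* Each term can be written as $\xi_ia_i$, where $\xi_i\sim\pi_p$ and $a_i$ is an independent symmetric variable. To get the law of $a_i$, remove mass $p$ at $0$ from the law of the term and renormalize. Condition on the $a_i$.

Let $m=\lfloor\alpha\rfloor$ and $q=p^{1/m}$, so that $1/4<q\le1/2$. Generate $\xi$ in $m$ rounds, starting from the zero vector. In each round, replace every coordinate that is still zero by a fresh sample from $\pi_q$. The final vector has law $\pi_p^{\otimes n}$.

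Let $T_j$ be the set of coordinates sampled in round $j$, and let $Z_j$ be that round's contribution to $X$. Given the earlier rounds, we apply Corollary 3.3 to $\{0,1\}^{T_j}$, with classes defined by $F(x)=\sum_{i\in T_j}x_ia_i$.

For (a), take the level sets of $F$. Then $\kappa\ge1/N$, so $Z_j=0$ with conditional probability at least $N^{-\alpha/m}$. Multiplying over the rounds gives the claim.

For (b), let $\delta=\epsilon\sigma$. Cut the line into half-open intervals of length $\delta$ and take their preimages under $F$. The variance of $F$ is at most $\|a\|_2^2/4$. By Chebyshev's inequality, $F$ is within $\|a\|_2$ of its mean with probability at least $3/4$. This range meets at most $2\|a\|_2/\delta+2$ intervals, so Cauchy–Schwarz gives

$$\kappa\ \ge\ \kappa_0:=\frac{9}{32\,(1+\|a\|_2/\delta)}.$$

Thus $|Z_j|<\delta$ with conditional probability at least $\kappa_0^{\alpha/m}$.

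The conditional law of $Z_j$ is symmetric. So with conditional probability at least $\frac12\kappa_0^{\alpha/m}$, we have both $|Z_j|<\delta$ and $Z_j\cdot(Z_1+\dots+Z_{j-1})\le0$. If this happens in every round, all the partial sums stay in $(-\delta,\delta)$. Hence

$$\Pr[|X|<\delta\mid a]\ \ge\ 2^{-m}\kappa_0^\alpha\ \ge\ (\kappa_0/2)^\alpha.$$

The right side is convex and decreasing in $\|a\|_2$, and $\mathbb E\|a\|_2\le\sigma/\sqrt{1-p}\le\sqrt2\,\sigma$. Jensen's inequality gives

$$\Pr[|X|<\epsilon\sigma]\ge\Big(\frac{9}{64(1+\sqrt2/\epsilon)}\Big)^\alpha\ge(\epsilon/18)^\alpha.\qquad∎$$

**Observation 4.2.** For $d\in\{0,\pm1\}^m$, the number $\sum_{j=0}^{m-1}d_j2^j$ is divisible by $2^m$ only if $d=0$, as one sees from the lowest nonzero digit. Therefore $X=\sum_j\xi_j2^j$ with $\xi_j\sim\pi_p$ vanishes with probability exactly $p^m=(2^m)^{-\alpha}$, both in $\mathbb Z$ and modulo $2^m$. This is equality in (a).

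For (b), let $\epsilon\le1/2$ and $m=\lfloor\log_2(1/\epsilon)\rfloor$. Then $\epsilon\sigma<1$, so

$$\Pr[|X|<\epsilon\sigma]=p^m\le(2\epsilon)^\alpha.$$

In particular, (2) fails for every $p<1/2$.

## 5 Concentration for Rademacher Sums

**Theorem 5.1.** *Let $0<\gamma\le1$.*

*(a) For any $a_1,\dots,a_n$ in an abelian group of order $N\ge2$, there is a set $I$ with $|I|\le(1+\gamma)\log_2N$ such that*

$$\Pr\Big[\sum_{i\notin I}s_ia_i=0\Big]\ge N^{-O(1/\gamma)}.$$

*(b) For any unit vector $a\in\mathbb R^n$ and $0<\epsilon\le1/2$, there is a set $I$ with $|I|\le(1+\gamma)\log_2(1/\epsilon)+12$ such that*

$$\Pr\Big[\Big|\sum_{i\notin I}s_ia_i\Big|<\epsilon\Big]\ge\epsilon^{O(1/\gamma)}.$$

For the weights of Observation 4.2, normalized in case (b), these probabilities are zero unless all $m$ terms are deleted. So $1+\gamma$ cannot be replaced by a constant below 1.

Most of the work is to prove (a) with some constant in place of $1+\gamma$. Fix the group and the $a_i$. Let $\chi$ be a uniformly random character, so that $\mathbf 1[g=0]=\mathbb E_\chi\chi(g)$. Define

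$$\psi_i(\chi)=1-\operatorname{Re}\chi(a_i)\in[0,2],\qquad\Gamma(\mathbf v)=\mathbb E_\chi\exp\Big(-\sum_iv_i\psi_i\Big)\quad\text{for }\mathbf v\in[0,\infty)^n.$$

The function $\Gamma$ is nonincreasing in each coordinate. It takes values in $[1/N,1]$, because the trivial character contributes $1/N$.

For a vector $\mathbf p$ of probabilities, let $P(\mathbf p)=\Pr[\sum\xi_ia_i=0]$, where the $\xi_i\sim\pi_{p_i}$ are independent. Write $\mathbf p_A$ for $\mathbf p$ with the entries outside $A$ set to zero.

The next lemma lowers the laziness of most coordinates in an active set $A$ and freezes the others.

**Lemma 5.2.** *Let $\mathbf p\in(0,1/8]^n$ and $A\subseteq[n]$. There are $B\subseteq A$ and $\mathbf p'$, with $0<p_i'\le0.85\,p_i$ for $i\in B$ and $p_i'=p_i$ for $i\notin B$, such that*

$$\sum_{i\in A\setminus B}p_i\le13\Delta\quad\text{and}\quad P(\mathbf p')\ge e^{-3\Delta}P(\mathbf p),\qquad\text{where }\Delta=\ln\frac{\Gamma(\mathbf p_B/5)}{\Gamma(\mathbf p_A)}.$$

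*Proof.* Let $\langle\cdot\rangle$ denote the average over characters with weights proportional to $\exp(-\sum_{i\in A}p_i\psi_i)$. Set

$$\tau_i=\langle\psi_i\rangle,\qquad d=\sum_{i\in A}p_i\tau_i,\qquad B=\{i\in A:\tau_i\le1/10\}.$$

By monotonicity and Jensen's inequality,

$$e^\Delta\ge\frac{\Gamma(\mathbf p_A/5)}{\Gamma(\mathbf p_A)}=\Big\langle\exp\Big(\tfrac45\sum_{i\in A}p_i\psi_i\Big)\Big\rangle\ge e^{4d/5}.$$

So $d\le5\Delta/4$. This gives $\sum_{A\setminus B}p_i\le10d\le13\Delta$, the first claim.

For the second, draw $\xi$ according to $\mathbf p$ and let $K=\{i\in B:\xi_i=0\}$. Draw $\zeta_i\sim\pi_{3/4}$ independently for $i\in K$, and set $\zeta_i=0$ elsewhere. Put $w_i=e^{\tau_i/2}$ and $W=\prod_{i\in K}w_i$. We estimate the quantity

$$L=\mathbb E\Big[W\cdot\mathbf 1\big[\textstyle\sum\xi_ia_i=0\big]\cdot\mathbf 1\big[\sum\zeta_ia_i=0\big]\Big]$$

in two ways.

*Lower bound.* We have $1-\psi_i/4\ge e^{-\psi_i/2}$. Therefore

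$$\Pr\Big[\sum\zeta_ia_i=0\ \Big|\ \xi\Big]=\mathbb E_\chi\prod_{i\in K}(1-\psi_i/4)\ge\Gamma(\mathbf p_A)\Big\langle\exp\Big(-\tfrac12\sum_{i\in K}\psi_i\Big)\Big\rangle\ge\frac{\Gamma(\mathbf p_A)}{W}.$$

The middle step multiplies the integrand by $\exp(-\sum_Ap_i\psi_i)\le1$, and the last step is Jensen's inequality. Hence $L\ge\Gamma(\mathbf p_A)P(\mathbf p)$.

*Upper bound.* Let $\omega=\xi+\zeta\in\{0,\pm1\}^n$. In the definition of $L$ we may replace the first indicator by $\mathbf 1[\sum\omega_ia_i=0]$. Expanding the second indicator in characters gives

$$L=\mathbb E_\chi\sum_{\omega:\ \sum\omega_ia_i=0}\ \prod_if_i(\omega_i).$$

Here $f_i=\pi_{p_i}$ for $i\notin B$. For $i\in B$, writing $u_i=1-p_i$ and $y_i=p_iw_i/4$,

$$f_i(0)=3y_i,\qquad f_i(\pm1)=\tfrac12\big(u_i+y_i\chi(a_i)^{\pm1}\big).$$

The values $f_i(1)$ and $f_i(-1)$ are complex conjugates. Thus $|f_i|$ is $M_i$ times the law $\pi_{p_i^\chi}$, where

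$$M_i=3y_i+|u_i+y_i\chi(a_i)|,\qquad p_i^\chi=3y_i/M_i.$$

Setting $p_i^\chi=p_i$ for $i\notin B$, we obtain

$$L\le\mathbb E_\chi\Big[P(\mathbf p^\chi)\prod_{i\in B}M_i\Big].$$

Fix $i\in B$. First, $M_i\ge u_i+2y_i\ge1-p_i/2\ge15/16$. So $p_i^\chi\le\frac45e^{1/20}p_i\le0.85\,p_i$. Second,

$$|u_i+y_i\chi(a_i)|=\sqrt{(u_i+y_i)^2-2u_iy_i\psi_i}\ \le\ u_i+y_i-\frac{u_iy_i}{u_i+y_i}\,\psi_i.$$

We have $1/u_i+1/y_i\le5/p_i$ and $w_i-1\le\tau_i$. Therefore

$$M_i\le1+p_i\tau_i-p_i\psi_i/5\le\exp(p_i\tau_i-p_i\psi_i/5).$$

Let $\mathbf p'$ be a vector $\mathbf p^\chi$ that maximizes $P(\mathbf p^\chi)$. Then $L\le e^d\,\Gamma(\mathbf p_B/5)P(\mathbf p')$. Comparing the two bounds on $L$ gives $P(\mathbf p')\ge e^{-d-\Delta}P(\mathbf p)\ge e^{-3\Delta}P(\mathbf p)$. ∎

**Proposition 5.3.** *For $N\ge2$ there is a set $D$ with $|D|\le165\log_2N$ and $\Pr[\sum_{i\notin D}s_ia_i=0]\ge N^{-34}$.*

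*Proof.* Start with $A_0=[n]$ and $\mathbf p^0=(1/8,\dots,1/8)$. Theorem 4.1(a) gives $P(\mathbf p^0)\ge N^{-3}$. Apply Lemma 5.2 repeatedly: from $(\mathbf p^j,A_j)$ it produces $\mathbf p^{j+1}=\mathbf p'$, $A_{j+1}=B$ and a number $\Delta_j$.

Let $\mathbf v^j=\mathbf p^j_{A_j}$. Since $0.85^{10}<1/5$, we have $\mathbf v^{j+10}\le\mathbf p^j_{A_{j+1}}/5$ coordinatewise. Hence

$$\Delta_j\le\ln\Gamma(\mathbf v^{j+10})-\ln\Gamma(\mathbf v^j).$$

These bounds telescope, so $\sum_{j<J}\Delta_j\le10\ln N$ for every $J$. It follows that $P(\mathbf p^J)\ge N^{-33}$ and that the frozen coordinates satisfy $\sum_{i\notin A_J}p_i^J\le130\ln N$. The active coordinates decay geometrically, so for large $J$ we have $\sum_ip_i^J\le131\ln N$.

Draw $\xi$ according to $\mathbf p^J$ and let $D$ be its zero set. Then $\mathbb E\,2^{|D|}\le N^{131}$. By Markov's inequality, $|D|>165\log_2N$ with probability at most $N^{-34}\le N^{-33}/2$.

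Given $D$, the other coordinates of $\xi$ are uniform signs. So for some $D$ of size at most $165\log_2N$, the conditional probability of a zero sum is at least $N^{-33}/2\ge N^{-34}$. ∎

*Proof of Theorem 5.1.* For (a), let $r=\log_2N$ and take $D$ from Proposition 5.3, so $|D|\le Cr$ with $C=165$. We use Theorem 4.1 to put most of $D$ back.

Let $p=2^{-(C+1)/\gamma}$ and draw $\xi_i\sim\pi_p$ for $i\in D$. Then $\sum_D\xi_ia_i=0$ with probability at least $N^{-\alpha}=p^r$. The zero set of $\xi$ has more than $(1+\gamma)r$ elements with probability at most

$$2^{|D|}p^{(1+\gamma)r}\le2^{-r}p^r\le p^r/2.$$

Hence some $I\subseteq D$ with $|I|\le(1+\gamma)r$ has $\Pr[\sum_{D\setminus I}s_ia_i=0]\ge p^r/2$. Multiplying by the bound for the independent sum over $[n]\setminus D$ proves (a).

For (b), let $r=\log_2(54/\epsilon)$. Call $a_i$ small if $|a_i|\le c\epsilon$, where $c$ is a small absolute constant. We split the sum into three independent parts and make each less than $\epsilon/3$ in absolute value.

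*Small terms.* Let their sum have standard deviation $\sigma_0\le1$. If $\sigma_0\le\epsilon/6$, Chebyshev's inequality puts the sum in $(-\epsilon/3,\epsilon/3)$ with probability at least $3/4$. Otherwise, the Berry–Esseen theorem gives probability $\Omega(\epsilon/\sigma_0)-O(c\epsilon/\sigma_0)\gtrsim\epsilon$.

*Large terms.* Suppose there are $m\ge1$ of them, so $m\le(c\epsilon)^{-2}$. Round each to the nearest multiple $b_i\delta$ of $\delta=\epsilon/(3m)$. This changes any signed sum by at most $\epsilon/6$.

Apply Proposition 5.3 to the integers $b_i$ modulo $N=2+\sum|b_i|\le\epsilon^{-O(1)}$. A signed sum of the $b_i$ that vanishes modulo $N$ is zero. We get a set $D$ with $|D|\le Cr$, for an absolute constant $C$, such that the large terms outside $D$ have a sum in $(-\epsilon/3,\epsilon/3)$ with probability at least $\epsilon^{O(1)}$.

*Terms in $D$.* With $p=2^{-(C+1)/\gamma}$, Theorem 4.1(b) gives $\Pr[|\sum_D\xi_ia_i|<\epsilon/3]\ge(\epsilon/54)^\alpha=p^r$. As in (a), some $I\subseteq D$ with $|I|\le(1+\gamma)r$ has $\Pr[|\sum_{D\setminus I}s_ia_i|<\epsilon/3]\ge p^r/2$.

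The product of the three probabilities is at least $\epsilon^{O(1/\gamma)}$, and $(1+\gamma)r\le(1+\gamma)\log_2(1/\epsilon)+12$. ∎

## 6 Improving the Probability Bound

With more deletions we recover the full linear bound, for any symmetric terms.

**Theorem 6.1.** *Let $X_1,\dots,X_n$ be independent symmetric real variables whose variances sum to at most 1, and let $0<\epsilon\le1$. There is a set $I$ with $|I|\lesssim\log^2(2/\epsilon)$ such that*

$$\Pr\Big[\Big|\sum_{i\notin I}X_i\Big|<\epsilon\Big]\ge\epsilon/8.$$

The reason is that a few deletions make the Fourier transform nearly nonnegative on a long interval. The following proposition is proved in Appendix A.

**Proposition 6.2.** *Let the $X_i$ be as above, with Fourier transforms $\mathcal F_i$, and let $T\ge2$. There is a set $I$ with $|I|\lesssim\log^2T$ such that $\prod_{i\notin I}\mathcal F_i(t)\ge-1/T$ for all $|t|\le T$.*

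*Proof of Theorem 6.1.* Take $T=100/\epsilon^2$, and let $X=\sum_{i\notin I}X_i$ have Fourier transform $\mathcal F$. We follow the triangle filter argument of [MP14]. The kernel $k(t)=\sin^2(\pi t\epsilon)/(\pi^2t^2\epsilon)$ has integral 1, and

$$\Pr[|X|<\epsilon]\ge\mathbb E\max\{1-|X|/\epsilon,0\}=\int k(t)\mathcal F(t)\,dt.$$

For $|t|\le1/(2\pi)$ we have $\mathcal F(t)\ge1-2\pi^2t^2\ge1/2$ and $k(t)\ge4\epsilon\sin^2(1/2)$. This interval therefore contributes at least $\epsilon/7$. The rest of $[-T,T]$ contributes at least $-1/T$, and the range $|t|>T$ contributes at least $-2/(\pi^2\epsilon T)$. The total is at least $\epsilon/8$. ∎

## 7 Lower Bound without Positivity

Observation 4.2 shows that $\pi_p$ violates (2) as soon as its Fourier transform takes a negative value. The same is true of every symmetric law on the integers with finite variance.

**Theorem 7.1.** *Let $\xi$ be symmetric and integer-valued, with finite variance and with a Fourier transform $\phi$ that is negative somewhere. There is $\eta>0$ with the following property. For all sufficiently small $\epsilon$, some integer combination $X$ of independent copies of $\xi$ has standard deviation $\sigma\in(0,1/\epsilon]$ and*

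$$\Pr[|X|<\epsilon\sigma]=\Pr[X=0]\le\epsilon^{1+\eta}.$$

*Proof.* Constant factors can be absorbed into $\eta$, so we may assume that the support of $\xi$ has greatest common divisor 1. If $\xi$ is always odd, take $X=\xi$. Otherwise $|\phi(u)|<1$ for $0<|u|\le1/2$.

Let $v$ be the variance of $\xi$. Since $\phi(u)=1-2\pi^2vu^2+o(u^2)$, there is $c>0$ such that $|\phi(u)|\le e^{-cu^2}$ on $[-1/2,1/2]$. Choose $\theta\in(0,1)$ with $\phi(\theta)<0$. Then choose an integer $m$ so large that

$$\sum_{t\in\mathbb Z}\phi(\theta t)\,e^{-2\pi^2vmt^2}<1.$$

This is possible because the terms $t=\pm1$ eventually dominate those with $|t|\ge2$.

We first build one digit of $X$. For an odd integer $q$, let

$$S=\lfloor\theta q\rfloor\xi_0+\xi_1+\dots+\xi_{mq^2},\qquad g_q(t)=\mathbb E\cos(2\pi tS/q).$$

For integers $|t|<q/2$ we have $|g_q(t)|\le e^{-cmt^2}$. For fixed $t$, we have $g_q(t)\to\phi(\theta t)e^{-2\pi^2vmt^2}$ as $q\to\infty$. By dominated convergence, there are constants $\beta\in(0,1)$ and $K>0$ such that, for all large $q$,

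$$\sum_{|t|<q/2}g_q(t)\le\beta,\qquad2\pi^2\sum_{|t|<q/2}t^2|g_q(t)|\le\beta K.$$

Put $\Psi(y)=1+Ky^2/q^2$. For every integer $y$, Fourier inversion and the bound $1-\cos u\le u^2/2$ give

$$\Pr[q\text{ divides }y+S]=\frac1q\sum_{|t|<q/2}g_q(t)\cos(2\pi ty/q)\le\frac\beta q\,\Psi(y).$$

Also $\mathbb ES^2\le(m+1)vq^2$. Hence, with $\beta'=(1+\beta)/2$ and $q$ a sufficiently large constant,

$$\mathbb E\Big[\mathbf 1[q\text{ divides }y+S]\,\Psi\Big(\frac{y+S}q\Big)\Big]\le\frac\beta q\Psi(y)+\frac{K(y^2+\mathbb ES^2)}{q^4}\le\frac{\beta'}q\Psi(y).\tag{3}$$

Now let $X=\sum_{j=0}^{\ell-1}q^jS_j$, where the $S_j$ are independent copies of $S$. If $X=0$, then the carries $y_0=0$ and $y_{j+1}=(y_j+S_j)/q$ are all integers. Applying (3) $\ell$ times, and using $\Psi\ge1=\Psi(0)$, gives $\Pr[X=0]\le(\beta'/q)^\ell$.

The standard deviation of $X$ is $\Theta(q^\ell)$. Take the largest $\ell$ for which it is at most $1/\epsilon$. Then $\Pr[X=0]\lesssim\epsilon^{1+\log_q(1/\beta')}$, and any $0<\eta<\log_q(1/\beta')$ works. ∎

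## 8 Count-Sketch

In [MP14], the laziness comes from assigning columns fully at random. We now assume only that the row hash functions $h_u:[n]\to[C]$ are independent samples from a *universal* family, meaning that $\Pr[h(i)=h(j)]\le1/C$ for $i\ne j$.

Let $\xi$ be a finitely supported symmetric integer variable that is not identically zero. Let the multipliers $s_u(j)$ be copies of $\xi$, independent of each other and of the $h_u$. The sketch is

$$y_{u,v}=\sum_{j:h_u(j)=v}s_u(j)x_j.$$

Call row $u$ *usable* for $i$ if $s_u(i)\ne0$. The estimate $\hat x_i$ is the median of $y_{u,h_u(i)}/s_u(i)$ over the usable rows, or $0$ if there are none. In this section, implied constants may depend on $\xi$.

**Theorem 8.1.** *Consider this sketch with $R$ rows and $C=4k$ columns.*

*(a) If $\xi\sim\pi_p$ with $0<p\le1/2$, then for all $x$, $i$ and $0<t\le R$,*

$$\Pr\Big[(\hat x_i-x_i)^2>\Big(\frac tR\Big)^{1/\alpha}\cdot\frac{\|x_{\overline{[k]}}\|_2^2}{k}\Big]\le2e^{-\Omega(t)}.$$

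*For every $R$ and $k$, there are a universal family, a vector $x\ne0$ and an index $i$ such that $(\hat x_i-x_i)^2\gtrsim R^{-1/\alpha}\|x\|_2^2/k$ with constant probability.*

*(b) The bound (1) holds for all universal families if and only if $\xi$ has a nonnegative Fourier transform.*

*Proof.* We begin with the upper bounds. Let $\nu^2=\|x_{\overline{[k]}}\|_2^2/k$, and fix a row. By universality, another of the $k$ largest coordinates collides with $i$ with probability at most $1/4$. By Markov's inequality, the squares of the remaining coordinates that collide with $i$ sum to more than $\nu^2$ with probability at most $1/4$.

Suppose that neither happens, and condition on $h_u$. The noise in the counter of $i$ is a weighted sum of copies of $\xi$, has variance $O(\nu^2)$, and is independent of $s_u(i)$. So for $\epsilon\le1$, the probability $\beta$ that the row is usable and has error at most $\epsilon\nu$ in absolute value satisfies:

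- $\beta\gtrsim\epsilon^\alpha$ in case (a), by Theorem 4.1;
- $\beta\gtrsim\epsilon$ if $\xi$ has a nonnegative Fourier transform, by [MP14, Lemma 3.1].

Give a usable row the score $+1$ if its error exceeds $\epsilon\nu$, and $-1$ otherwise. Give other rows the score $0$. By symmetry, the mean score is $-\beta$. If $\hat x_i-x_i>\epsilon\nu$, or if no row is usable, then the total score is nonnegative. By Hoeffding's inequality, this has probability at most $e^{-R\beta^2/2}$. The lower tail is the same. Taking $\epsilon=(t/R)^{1/(2\alpha)}$ or $\epsilon=\sqrt{t/R}$ proves the upper bounds.

For the lower bounds, let $a$ be an integer vector with $\Pr[\sum_ja_j\xi_j=0]\le1/(64\sqrt R)$. Let $x$ consist of a group of $C$ copies of each $a_j$, together with a coordinate $x_i=0$. Then $\|x\|_2^2/k=4\|a\|_2^2$.

Hash each group onto $[C]$ by an independent random bijection, and hash $i$ independently and uniformly. This family is universal. In every row, the noise in the counter of $i$ is an independent copy of $\sum_ja_j\xi_j$.

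Condition on the multipliers of $i$, and suppose that there are $R'\ge1$ usable rows, which has constant probability. Give each usable row the sign of its error, using a fresh random sign if the error is zero. These signs are independent and uniform.

By the Paley–Zygmund inequality, their sum has absolute value at least $\sqrt{R'}/2$ with probability at least $3/16$. By Markov's inequality, at least $\sqrt{R'}/4$ of the errors vanish with probability at most $1/16$. So with probability at least $1/8$, more than half of the usable rows have nonzero errors of the same sign. In that case $|\hat x_i-x_i|\ge1/\max|\xi|$, that is,

$$(\hat x_i-x_i)^2\gtrsim\frac1{\|a\|_2^2}\cdot\frac{\|x\|_2^2}{k}.$$

For (a), Observation 4.2 supplies such an $a$ with $\|a\|_2^2\lesssim R^{1/\alpha}$. For (b), if the Fourier transform is negative somewhere, Theorem 7.1 supplies one with $\|a\|_2^2\lesssim R^{1/(1+\eta)}$ for large $R$. This contradicts (1) when $t$ is a large constant and $R\to\infty$. ∎

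## A Proof of Proposition 6.2

We choose frequencies $t_1,t_2,\dots\in[-T,T]$ one at a time. For each chosen frequency $t_l$, let $e_{i,l}=1-|\mathcal F_i(t_l)|$. Let $b_{i,l}$ be $1$ if $\mathcal F_i(t_l)<0$, and $0$ otherwise. After $j\ge0$ choices, define

$$S_j=\Big\{i:\sum_{l\le j}e_{i,l}\le\frac1{500}\Big\}.$$

These sets decrease with $j$. In $\mathbb F_2^j$, the sum of the vectors $(b_{i,1},\dots,b_{i,j})$ over $i\in S_j$ equals the sum of at most $j$ of them. Removing those indices leaves a set $K_j\subseteq S_j$ with $|S_j\setminus K_j|\le j$ and

$$\sum_{i\in K_j}b_{i,l}\equiv0\pmod2\qquad\text{for all }l\le j.\tag{4}$$

If $\prod_{i\in K_j}\mathcal F_i\ge-1/T$ throughout $[-T,T]$, we stop and take $I=[n]\setminus K_j$. Otherwise, let $t_{j+1}$ be a point where this fails. The product there is negative and has absolute value above $1/T$. Since $|\mathcal F_i(t_{j+1})|\le e^{-e_{i,j+1}}$, it follows that

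$$\sum_{i\in K_j}b_{i,j+1}\equiv1\pmod2\qquad\text{and}\qquad\sum_{i\in S_j}e_{i,j+1}\le\ln T+j.\tag{5}$$

Suppose that $k$ frequencies have been chosen. For each index outside $S_k$, the numbers $e_{i,j+1}$ over the steps $j$ with $i\in S_j$ sum to more than $1/500$. So (5) gives

$$|[n]\setminus K_k|\le k+500k(\ln T+k).$$

The proposition therefore follows from the next lemma.

**Lemma A.1.** *If $k$ frequencies have been chosen, then $k\lesssim\log T$.*

*Proof.* We give half of the vectors $z\in\{0,1\}^k$ distinct labels from a small set.

Let $b_i=(b_{i,1},\dots,b_{i,k})\in\mathbb F_2^k$. Choose a basis for the span of $\{b_i:i\in S_{k-1}\}$ from among these vectors. Extend it using indices in $S_{k-2}$, then $S_{k-3}$, and so on down to $S_0=[n]$. This gives a set $W$ of at most $k$ indices such that, for every $j<k$, the vectors $b_i$ with $i\in W\cap S_j$ span all the $b_i$ with $i\in S_j$.

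Let $\theta_{i,l}$ be the random variable in $[-1/2,1/2)$ that is congruent to $t_lX_i-b_{i,l}/2$ modulo 1. Then $\mathbb E\cos(2\pi\theta_{i,l})=1-e_{i,l}$. Since $1-\cos(2\pi u)\ge8u^2$ for $|u|\le1/2$, we have $\|\theta_{i,l}\|^2\le e_{i,l}/8$, where $\|\cdot\|$ is the $L^2$ norm.

For $z\in\{0,1\}^k$, put

$$M_{i,j}(z)=\sum_{l\le j}(z_l-\tfrac12)\,\theta_{i,l}.$$

Call $i$ *noisy* for $z$ if $\|M_{i,j}(z)\|>1/20$ for some $j\le k$ with $i\in S_j$. For uniform $z$, the sequence $\|M_{i,j}(z)\|^2$ is a submartingale in $j$. By Doob's maximal inequality, $i$ is noisy with probability at most

$$400\cdot\frac14\cdot\frac18\cdot\frac1{500}=\frac1{40}.$$

Hence at least half of all $z$ have at most $k/20$ noisy indices in $W$. Label each such $z$ by:

1. the integer $\lfloor10\sum_lz_lt_l\rfloor$;
2. the set of its noisy indices in $W$;
3. the bit $z\cdot b_i\bmod2$ for each of these indices.

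The number of labels is at most

$$(20kT+2)\sum_{m\le k/20}\binom km2^m\le(20kT+2)\,2^{k/2}.$$

Suppose that $z\ne z'$ have the same label. Let $\zeta=z-z'$, and let $j$ be the last index with $\zeta_j\ne0$. The number $\delta=\sum_l\zeta_lt_l$ satisfies $|\delta|<1/10$. We claim that $\zeta\cdot b_i$ is even for every $i\in W\cap S_{j-1}$.

If $i$ is noisy, this is recorded in the label. If not, then modulo 1 we have

$$\zeta_jt_jX_i\equiv\Theta-\frac12\sum_{l<j}\zeta_lb_{i,l},\qquad\text{where }\Theta=\delta X_i-M_{i,j-1}(z)+M_{i,j-1}(z').$$

Here $\|\Theta\|\le1/10+2/20=1/5$, so $\mathbb E\cos(2\pi\Theta)\ge1-2\pi^2/25>0$. Since $\zeta_j=\pm1$, the sign of $\mathcal F_i(t_j)$ is therefore $(-1)^{\sum_{l<j}\zeta_lb_{i,l}}$. This says that $\zeta\cdot b_i$ is even, which proves the claim.

By the choice of $W$, the number $\zeta\cdot b_i$ is even for every $i\in S_{j-1}$. But (4) and (5) give

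$$\sum_{i\in K_{j-1}}\zeta\cdot b_i\equiv\zeta_j\equiv1\pmod2,$$

a contradiction. So the labels are distinct, and $2^{k-1}\le(20kT+2)2^{k/2}$. This gives $k\lesssim\log T$. ∎
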